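\documentclass[conference, 10pt, twocolumn]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Hardness of Equilibrium in\\ Diffusion Games on Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the competitive diffusion game on undirected, unweighted networks, where each player places a single seed and the number of players is part of the input. Etesami and Ba\c{s}ar showed that it is NP-hard to decide whether this game has a pure-strategy Nash equilibrium. We give a short, self-contained proof of their theorem by a reduction from set cover. The network is the incidence graph of the set system, together with a path on three nodes whose ends carry many leaves. In every equilibrium this path leaves some player with utility one, and that player has a profitable move unless the other seeds yield a cover. The same reduction shows that the problem is NP-hard, and W[2]-hard with respect to the number of players, even on connected bipartite networks.
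\end{abstract}

\begin{keywords}
Competitive diffusion game, pure-strategy Nash equilibrium, NP-hardness, set cover, total domination.
\end{keywords}

\section{Introduction}

Products and opinions spread through a social network from a few early adopters, and the choice of these adopters is a well-studied optimization problem \cite{kempe}. When several firms make this choice at once, the problem becomes a game. In the competitive diffusion game of Alon, Feldman, Procaccia and Tennenholtz \cite{alon}, each player seeds the network with his own type, the types spread along the edges, and a node reached by two types simultaneously is lost to everyone.

Whether the game has a pure-strategy Nash equilibrium depends on the network. With two players it has one on every tree \cite{small}, but may have none on a graph of diameter two \cite{takehara}. Paths, cycles, grids, hypercubes and chordal graphs are treated in \cite{bulteau}, \cite{enomoto} and \cite{fukuzono}.

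For general networks, Etesami and Ba\c{s}ar \cite[Theorem 3]{etesami} showed that deciding existence is NP-hard when the number of players is part of the input. Their reduction is from 3-partition and adapts the one of D\"urr and Thang \cite{durr} for Voronoi games. It uses a graph extension that confines the seeds to a prescribed set of nodes, a gadget based on \cite{takehara} that has no two-player equilibrium, and a calibration of the utilities in the gadget against those in the rest of the network.

The work closest to ours is that of Ito et al.\ \cite[Theorem 1]{ito}. They gave a second reduction, from independent set, which also shows W[1]-hardness with respect to the number of players. Their network has two components. One is a path on four nodes with leaves at both ends, which sets a utility threshold. The other encodes the instance and has a hub with many leaves. One direction of their proof checks the deviations of three groups of players. The other rests on a proposition, proved in an appendix, that locates all the players in every equilibrium.

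In this paper we give a simpler proof. From \cite{ito} we borrow the short path with leaves at both ends and the hub adjacent to all selectable nodes, but we use them for a different purpose. Our path has three nodes, one of which is the hub, and it serves to leave some player with nothing but his own seed. Such a player moves whenever he can win two nodes, so in an equilibrium no element of a set cover instance can be left uncovered. We therefore need to locate only three players, and we need no confinement lemma and no gadget without equilibria. In the other direction, a single inequality rules out all deviations by all players. The network we build is connected and bipartite. The reduction also gives W[2]-hardness with respect to the number of players, which to our knowledge has not been stated before.

Section~\ref{sec:model} defines the game and proves two elementary lemmas about its first step. Section~\ref{sec:hardness} contains the reduction, and Section~\ref{sec:conclusion} concludes.

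\textbf{Notations and Conventions}: Graphs are finite, simple, undirected and unweighted. The set of neighbors of a node $v$ is $N(v)$, so $v\notin N(v)$. A leaf is a node with exactly one neighbor. Equilibrium always means pure-strategy Nash equilibrium.

\section{Competitive Diffusion Game}\label{sec:model}

In this section we recall the model of \cite{alon} and bound the utility of a player in terms of the neighborhoods of the seeds.

\subsection{Game Model}

The game is given by a graph $\mathcal{G}=(V,\mathcal{E})$ on $n$ nodes and a number $m\ge 2$ of players. Each player $i$ chooses a \textit{seed} $s_i\in V$. We call a node \textit{occupied} if it is a seed, and \textit{free} otherwise. At time $0$, a node chosen by player $i$ alone takes type $i$, a node chosen by several players turns gray, and the free nodes are white. From time $t$ to time $t+1$, the white nodes are updated simultaneously:
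\begin{itemize}
\item A white node that sees exactly one type among its neighbors adopts that type.
\item A white node that sees two or more types among its neighbors turns gray.
\end{itemize}
All other nodes keep their state. In particular, a gray node has no type and passes none on. The utility $U_i$ of player $i$ is the number of nodes of type $i$ once the process has stopped. A profile $(s_1,\ldots,s_m)$ is an \textit{equilibrium} if no player can strictly increase his utility by moving his own seed.

\smallskip
\begin{remark}
One seed per player, with $m$ part of the input, is the setting of the hardness proofs in \cite{etesami} and \cite{ito}. For any fixed $m$, all $n^m$ profiles can be tested in polynomial time.
\end{remark}

\subsection{Utilities and the First Step of Diffusion}

The lower bound in the next lemma is the simplest case of the known fact that a node adopts the type of a strictly nearest seed; see \cite[Lemma 1]{etesami} and \cite[Observation 1]{bulteau}.

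\smallskip
\begin{lemma}\label{lem:bounds}
Suppose that the players other than $i$ occupy distinct nodes, forming a set $T$. Let $P$ be the set of nodes that are not in $T$ and have no neighbor in $T$. If player $i$ places his seed at $v\notin T$, then
\begin{align}\nonumber
1+|P\cap N(v)|\ \le\ U_i\ \le\ 1+|P|.
\end{align}
\end{lemma}
\begin{proof}
Node $v$ has type $i$. Each node of $P\cap N(v)$ is free and has $v$ as its only occupied neighbor, so it adopts type $i$ at time $1$. A node outside $P\cup\{v\}$ either lies in $T$, or is free and has a neighbor in $T$. By time $1$ it has another type or is gray.
\end{proof}

\smallskip
The two bounds meet when the seeds form a total dominating set.

\smallskip
\begin{lemma}\label{lem:total}
If the seeds are distinct and every node, occupied or free, has an occupied neighbor, then the profile is an equilibrium.
\end{lemma}
\begin{proof}
Fix a player $i$, and define $T$ and $P$ as in Lemma~\ref{lem:bounds}. The occupied neighbor of a node in $P$ can only be $s_i$. Hence $P\subseteq N(s_i)$ and $U_i\ge 1+|P|$. A move to a node outside $T$ gives at most $1+|P|$, and a move into $T$ gives $0$.
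\end{proof}

\section{NP-Hardness of Deciding the Existence of Nash Equilibrium}\label{sec:hardness}

In this section we prove the main result by a reduction from the set cover problem. There one is given a finite set $X$, subsets $F_1,\ldots,F_q$ of $X$ and an integer $k$, and asks whether at most $k$ of these subsets have union $X$. This problem is NP-complete \cite{karp}, and it is W[2]-hard with respect to $k$ \cite[Chapter 13]{cygan}. We assume that $X=F_1\cup\cdots\cup F_q\neq\emptyset$ and $1\le k\le q$, since otherwise the answer is immediate.

The argument runs as follows. A cover extends to a total dominating set of our network, and so gives an equilibrium by Lemma~\ref{lem:total}. Conversely, in an equilibrium the leaves attract players to both ends of a path $a,b,c$. The player at $a$ would then gain by stepping toward his rival, as in the analysis of paths and trees in \cite{small} and \cite{bulteau}, unless a third player sits next to him. That third player has utility $1$, and he stays only if the remaining $k$ seeds give a cover.

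\smallskip
\begin{theorem}\label{thm:main}
It is NP-hard to decide, given a graph $\mathcal{G}$ and a number $m\ge 2$ of players with one seed each, whether the diffusion game on $\mathcal{G}$ has a pure-strategy Nash equilibrium. This holds even if $\mathcal{G}$ is connected and bipartite.
\end{theorem}
\smallskip
\begin{proof}
Given an instance of set cover, let $r=|X|+q$, and note that $r\ge k+1\ge 2$. The graph $\mathcal{G}$, shown in Figure~\ref{fig:graph}, consists of:
\begin{itemize}
\item the elements of $X$ and nodes $f_1,\ldots,f_q$, where $f_j$ is joined to the elements of $F_j$;
\item a path $a,b,c$, where $c$ is also joined to $f_1,\ldots,f_q$;
\item a set $L_a$ of $4r$ leaves attached to $a$, and a set $L_c$ of $4r$ leaves attached to $c$.
\end{itemize}
It has $n=9r+3$ nodes and can be built in polynomial time. It is connected, and it is bipartite with $X\cup\{a,c\}$ as one side. We take $m=k+3$ players, and show that an equilibrium exists if and only if at most $k$ of the subsets cover $X$.

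\begin{figure}[htb]
\centering
\begin{tikzpicture}[font=\small,
  free/.style={circle,draw,inner sep=0pt,minimum size=5pt},
  seed/.style={free,fill=black}]
\node[seed,label=above:$a$] (a) at (0,0) {};
\node[seed,label=above:$b$] (b) at (1.1,0) {};
\node[seed,label=above:$c$] (c) at (2.2,0) {};
\node[seed,label=above:$f_1$] (f1) at (4,0.8) {};
\node[free,label=above:$f_2$] (f2) at (4,0) {};
\node[seed,label=above:$f_3$] (f3) at (4,-0.8) {};
\node[free] (x1) at (5.6,1.2) {};
\node[free] (x2) at (5.6,0.4) {};
\node[free] (x3) at (5.6,-0.4) {};
\node[free] (x4) at (5.6,-1.2) {};
\node at (6.2,0) {$X$};
\draw (a)--(b)--(c) (c)--(f1) (c)--(f2) (c)--(f3);
\draw (x1)--(f1)--(x2)--(f2)--(x3)--(f3)--(x4);
\node[free] (a1) at (-0.5,-1) {};
\node[free] (a2) at (0.5,-1) {};
\node[free] (c1) at (1.7,-1) {};
\node[free] (c2) at (2.7,-1) {};
\draw (a1)--(a)--(a2) (c1)--(c)--(c2);
\node at (0,-1) {$\cdots$};
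\node at (2.2,-1) {$\cdots$};
\node at (0,-1.45) {$L_a$};
\node at (2.2,-1.45) {$L_c$};
\end{tikzpicture}
\caption{The network of Theorem~\ref{thm:main} for three subsets of a four-element set. The black nodes form an equilibrium for $k=2$.}\label{fig:graph}
\end{figure}

\smallskip
Suppose first that such a cover exists, and enlarge it to exactly $k$ subsets. Place the seeds on the corresponding $k$ nodes $f_j$ and on $a$, $b$ and $c$. Every element of $X$ has an occupied neighbor $f_j$. The nodes $a$ and $c$ are adjacent to $b$, and each remaining node is adjacent to $a$ or $c$. By Lemma~\ref{lem:total}, this profile is an equilibrium.

\smallskip
Conversely, consider any equilibrium. Its seeds are distinct: a player who shares a node has utility $0$, and would get at least $1$ on a free node, which exists because $n>m$. We proceed in three steps.

\smallskip
\textit{Step 1: The nodes $a$ and $c$ are occupied.} The utilities sum to at most $n$ and $m\ge 4$, so some player has utility at most $(9r+3)/4<3r$. The other players occupy at most $k+2\le r+1$ nodes of $L_a$. If $a$ were free, he could move there and win $a$ and at least $3r-1$ of its leaves, which is an improvement. The same argument applies to $c$.

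\smallskip
\textit{Step 2: Some player $p$ has his seed in $\{b\}\cup L_a$, and $U_p=1$.} Suppose that all nodes of $\{b\}\cup L_a$ are free. Then $b$ turns gray at time $1$, so the player at $a$ wins exactly $\{a\}\cup L_a$. If he moves to $b$, he wins $b$ at time $0$, then $a$ at time $1$, and then $L_a$ at time $2$. This is an improvement, so $p$ exists. Every neighbor of $s_p$ lies in $\{a,c\}$ and is thus the seed of another player. Hence $U_p=1$.

\smallskip
\textit{Step 3: Every $x\in X$ is occupied or has an occupied neighbor.} If some $x$ violates this, choose $j$ with $x\in F_j$. Then $f_j$ is free. By Lemma~\ref{lem:bounds}, player $p$ gets at least $2$ by moving to $f_j$, since $x\in P\cap N(f_j)$. This contradicts $U_p=1$.

\smallskip
The three seeds $a$, $c$ and $s_p$ are neither in $X$ nor adjacent to $X$. Go through the other $k$ seeds. For a seed at $f_j$ select $F_j$, and for a seed at $x\in X$ select one subset containing $x$. This selects at most $k$ subsets, and by Step 3 they cover $X$.
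\end{proof}

\smallskip
\begin{corollary}
With one seed per player, deciding the existence of a pure-strategy Nash equilibrium is W[2]-hard with respect to the number of players, even on connected bipartite graphs.
\end{corollary}
\begin{proof}
The reduction above runs in polynomial time, and $m=k+3$ depends only on $k$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given a short proof of the theorem of Etesami and Ba\c{s}ar that deciding the existence of an equilibrium in the single-seed diffusion game is NP-hard when the number of players is part of the input. The proof follows the diffusion for at most two steps and uses no outside result other than the hardness of set cover. It applies to connected bipartite networks, and it raises the W[1]-hardness of \cite{ito} to W[2]-hardness. We leave open whether the problem, parameterized by the number of players, belongs to W[2] or is hard for a higher class.

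\begin{thebibliography}{99}

\bibitem{kempe}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. 9th ACM SIGKDD Conference}, 2003, pp.~137--146.

\bibitem{alon}
N.~Alon, M.~Feldman, A.~D. Procaccia, and M.~Tennenholtz, ``A note on competitive diffusion through social networks,'' \emph{Information Processing Letters}, vol.~110, no.~6, pp.~221--225, 2010.

\bibitem{small}
L.~Small and O.~Mason, ``Nash equilibria for competitive information diffusion on trees,'' \emph{Information Processing Letters}, vol.~113, no.~7, pp.~217--219, 2013.

\bibitem{takehara}
R.~Takehara, M.~Hachimori, and M.~Shigeno, ``A comment on pure-strategy Nash equilibria in competitive diffusion games,'' \emph{Information Processing Letters}, vol.~112, no.~3, pp.~59--60, 2012.

\bibitem{bulteau}
L.~Bulteau, V.~Froese, and N.~Talmon, ``Multi-player diffusion games on graph classes,'' \emph{Internet Mathematics}, vol.~12, no.~6, pp.~363--380, 2016; arXiv:1412.2544.

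\bibitem{enomoto}
H.~Enomoto, M.~Hachimori, S.~Nakamura, M.~Shigeno, Y.~Tanaka, and M.~Tsugami, ``Pure-strategy Nash equilibria on competitive diffusion games,'' \emph{Discrete Applied Mathematics}, vol.~244, pp.~1--19, 2018.

\bibitem{fukuzono}
N.~Fukuzono, T.~Hanaka, H.~Kiya, and H.~Ono, ``The existence of a pure Nash equilibrium in the two-player competitive diffusion game on graphs having chordality,'' \emph{Discrete Applied Mathematics}, 2022.

\bibitem{etesami}
S.~R. Etesami and T.~Ba\c{s}ar, ``Complexity of equilibrium in diffusion games on social networks,'' arXiv:1403.3881, 2014.

\bibitem{durr}
C.~D\"urr and N.~K. Thang, ``Nash equilibria in Voronoi games on graphs,'' in \emph{Proc. 15th European Symposium on Algorithms}, 2007; arXiv:cs/0702054.

\bibitem{ito}
T.~Ito, Y.~Otachi, T.~Saitoh, H.~Satoh, A.~Suzuki, K.~Uchizawa, R.~Uehara, K.~Yamanaka, and X.~Zhou, ``Computational complexity of competitive diffusion on (un)weighted graphs,'' arXiv:1412.3334, 2014.

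\bibitem{karp}
R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum Press, 1972, pp.~85--103.

\bibitem{cygan}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh, \emph{Parameterized Algorithms}. Springer, 2015.

\end{thebibliography}

\end{document}
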